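# Self-Tuning Inverse Sensitivity Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous inverse sensitivity mechanism of Asi and Duchi has a smoothing radius that is fixed before seeing the data, and no fixed radius suits every dataset. We ask how much privacy it costs to choose the radius from the data. The cost is a constant factor, for every bounded function and in every norm and dimension, even though the choice ranges over all scales. As a consequence, every bounded real-valued function admits a single $32\varepsilon$-differentially private mechanism whose error quantiles, on every dataset and at every level of at least $5/6$, are at most $7$ times those of any $\varepsilon$-differentially private mechanism that is unbiased at the corresponding radius. No logarithmic factor or regularity assumption appears. We also show that the privacy factor in such a comparison cannot be below $3$, and that $3$ is attainable for discrete functions, where the inverse sensitivity mechanism needs $4$.

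## 1 Introduction

We consider the resolution at which to privately release a function $f(x)\in\mathbb R^d$ of a dataset $x\in\mathcal X^n$. For a radius $\rho>0$, Asi and Duchi [3] define the smoothed length
$$\mathrm{len}^\rho(x;t)=\min\{d_{\rm ham}(x,y):\|f(y)-t\|<\rho\}$$
and the inverse sensitivity mechanism $M_{\rho,\varepsilon}$, whose density is
$$\pi(t)\propto \exp\big(-\tfrac\varepsilon2\,\mathrm{len}^\rho(x;t)\big). \tag{M.1}$$
If $\rho$ is too large, the error is of order $\rho$ however stable $f$ is at $x$. If it is too small, distant values swamp the ball around $f(x)$. Asi and Duchi suggest $\rho=1/\mathrm{poly}(n)$, and their optimality guarantee for general functions consequently loses a factor $\log n$ in the privacy parameter and an additive term $\rho$.

The best radius depends on the dataset, and for the median it varies over $\Theta(n\varepsilon)$ orders of magnitude (Section 5.1). It is thus natural to ask whether the mechanism can choose its own radius. We want a rule that

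1. costs a constant factor in privacy, however many scales are in play;
2. is about as accurate on each dataset as the best radius for that dataset;
3. is instance optimal against mechanisms that need not resemble (M.1).

The first requirement looks unpromising, because selection among many candidates under pure differential privacy normally costs the logarithm of their number. The radius escapes this cost for a geometric reason. As a function of $\rho$, the success probability
$$\mathbb P\big(\|M_{\rho,\varepsilon}(x)-f(x)\|\le\rho\big)$$
is a cumulative distribution function, and *a sample from this distribution is $\frac32\varepsilon$-differentially private*. A small modification of this sampling rule meets all three requirements.

### 1.1 Problem setting, definitions, and contributions

Fix a norm on $\mathbb R^d$ and a bounded function $f:\mathcal X^n\to\mathbb R^d$. Let $B(t,r)$ be the closed ball of radius $r$ about $t$. Datasets are neighbors if they differ in at most one entry. We call $g:\mathcal X^n\to\mathbb R_+$ *$a$-stable* if $g(x)\le e^a g(x')$ for all neighbors $x,x'$. A mechanism $M$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if $x\mapsto\mathbb P(M(x)\in S)$ is $\varepsilon$-stable for each measurable $S$.

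A constant mechanism is perfect on some datasets, so instance optimality requires restricting the competitors. We use the notion of unbiasedness in [3], applied to the loss $1\{\|s-t\|>r\}$.

**Definition 1.1.** A mechanism $M$ is *unbiased at radius $r\ge0$* if for all $x$ and $t$,
$$\mathbb P\big(M(x)\in B(f(x),r)\big)\ge\mathbb P\big(M(x)\in B(t,r)\big).$$

Radius $0$ gives unbiasedness for the 0-1 loss. The mechanism $M_{\rho,\varepsilon}$ is unbiased at each radius $r\le\rho$, as its density is maximal within distance $\rho$ of $f(x)$. By Anderson's inequality [2], any mechanism that adds noise with a symmetric quasi-concave density is unbiased at every radius, even if that density depends on the data. This covers the Laplace and $K$-norm mechanisms [9] and smooth sensitivity with Cauchy, Student or PolyPlace noise [17, 7, 10].

#### 1.1.1 Contributions and outline

**A private choice of radius.** Section 3 constructs a mechanism that needs no range or grid of radii. With privacy $4\varepsilon$, its error exceeds $3\rho$ at most six times as often as the error of $M_{\rho,\varepsilon}$ exceeds $\rho$, simultaneously for all $\rho$ and $x$. The radius it releases can also be calibrated to give a confidence ball for $f(x)$.

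**Instance optimality at all radii.** Our main result, Theorem 3, compares this mechanism with every unbiased $\varepsilon$-DP mechanism. With privacy $32\varepsilon$, if a competitor has error at most $r$ on $x$ with probability $1-\beta\ge5/6$, then our mechanism has error at most $7dr$ with probability at least $1-\beta$. Privacy $16\varepsilon$ suffices if we allow failure probability $6\beta$.

**The privacy factor.** Section 2 shows that no comparison of this kind holds with a factor below $3$. Theorem 4 attains the factor $3$ for the 0-1 loss. We do not determine the best factor for all radii at once, which lies in $[3,16]$, or whether the factor $d$ in the error is necessary.

**Notation.** Let
$$A_k=A_k(x)=\{f(y):d_{\rm ham}(x,y)\le k\},\qquad \omega(x;k)=\sup_{t\in A_k(x)}\|t-f(x)\|,$$
so that $\omega$ is the local modulus of continuity. Let $K_a$ be geometric with $\mathbb P(K_a\ge k)=e^{-ak}$ for $k=0,1,\dots$.

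Let $U$ be the open unit ball. For $\rho>0$, put $A^\rho=A+\rho U$ and $\mu_\rho=\mathrm{vol}(\cdot)/\mathrm{vol}(\rho U)$. Put $A^0=A$, and let $\mu_0$ be counting measure. The *effective cardinality* of $A$ at radius $\rho$ is
$$N_\rho(A)=\mu_\rho(A^\rho).$$
It is monotone and subadditive in $A$, and is at least $1$ for nonempty $A$. It is at least $2$ if two points of $A$ are more than $2\rho$ apart. For $\rho>0$,
$$A\subset B(t,r)\quad\Longrightarrow\quad N_\rho(A)\le(1+r/\rho)^d. \tag{1}$$

Since $e^{-a\,\mathrm{len}^\rho(x;t)}=\mathbb P(t\in A_{K_a}^\rho)$, mechanism (M.1) satisfies
$$\mathbb P(M_{\rho,\varepsilon}(x)\in S)=\frac{\mathbb E\,\mu_\rho(A_K^\rho\cap S)}{\mathbb E\,N_\rho(A_K)},\qquad K=K_{\varepsilon/2}. \tag{2}$$
When $f$ has finite range, (2) also defines $M_{0,\varepsilon}$, the discrete mechanism of [3], with lengths $\mathrm{len}(x;t)=\min\{k:t\in A_k\}$. Each $M_{\rho,\varepsilon}$ is an exponential mechanism with a score of sensitivity one, and so is $\varepsilon$-DP [16]. Asi and Duchi use closed balls in $\mathrm{len}^\rho$; this changes the density only on a null set, as $\mathrm{vol}(A^\rho)$ is continuous in $\rho>0$ (Section 3.1).

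### 1.2 Background and related work

The closest work is [3]. It proves that the discrete mechanism with privacy $4\varepsilon$ dominates all unbiased $\varepsilon$-DP mechanisms for the 0-1 loss. For real-valued functions it obtains a factor $O(\log n)$ in general, and a constant factor for sample-monotone functions under a growth condition on the modulus. Its sequel [4] treats vector-valued functions and efficient approximations. The reductions from robustness to privacy in [5, 11] take a smoothing radius or target accuracy as input, as does the widened exponential mechanism for medians [1]. Lalanne et al. [14] study the failure of unsmoothed quantile mechanisms in the presence of atoms. Durfee's piecewise Laplace mechanism [8] improves on the unsmoothed mechanism for sample-monotone functions, but without smoothing it too gains nothing from $f$ being locally constant.

General selection procedures [18, 15] can choose among a grid of radii, with losses logarithmic in the size of the grid. Dong and Yi [12] find a discretization for specific estimators by a private search over scales, at a doubly logarithmic cost. Choosing first a scale and then a location is an idea of Beimel, Nissim and Stemmer [6].

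We borrow exponential discounting over Hamming distance from smooth sensitivity [17]. Our lower bounds use the two-step group privacy argument of [3] and packing arguments [9]. The monotonicity of $N_\rho(A)$ in $\rho$ is classical [13, 19]. We need the same property for differences $N_\rho(A')-N_\rho(A)$, and its use in privacy appears to be new.

## 2 Instance-dependent lower bounds

### 2.1 Unbiased mechanisms

An unbiased mechanism that is accurate at $x$ must reserve probability for each distant value that $f$ takes near $x$. The following bound counts those values by effective cardinality. Its case $r=0$ is the 0-1 bound of [3, §2.1]. See Appendix A.1 for the proof.

**Proposition 2.1.** *Let $M$ be $\varepsilon$-DP and unbiased at radius $r$, and let $\beta=\mathbb P(\|M(x)-f(x)\|>r)<1$. Put $F_k=A_k(x)\setminus B(f(x),2r)$. Then for all $\rho>0$,*
$$\mathbb E\,N_\rho(F_{K_{2\varepsilon}})\le\Big(1+\frac r\rho\Big)^d\frac{\beta}{1-\beta}.$$
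*If $r=0$, then also $\mathbb E\,N_0(F_{K_{2\varepsilon}})\le\beta/(1-\beta)$. For any $r$, we have $e^{-k\varepsilon}\le2\beta$ whenever $F_k\ne\emptyset$.*

### 2.2 Limits on a single mechanism

The best unbiased mechanism may differ from one dataset and radius to the next. Two obstructions therefore limit any mechanism that competes with all of them. We prove these in Appendices A.2 and A.3.

**Proposition 2.2.** *Fix $\varepsilon,\eta>0$.*

*(a) For each $c<3$ there is an $f$ with finite range such that every $c\varepsilon$-DP mechanism, on some dataset $x$, outputs $f(x)$ with probability at most $\eta$, while some $\varepsilon$-DP mechanism unbiased at radius $0$ does so with probability at least $1-\eta$.*

*(b) For each $c<4$ there are $f$ and $x$ such that $M_{0,c\varepsilon}$ outputs $f(x)$ with probability at most $\eta$, while some $\varepsilon$-DP mechanism unbiased at radius $0$ does so with probability at least $1/8$.*

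The second obstruction explains why our main theorem compares failure probabilities. Small success probabilities cannot be matched at all radii at once, whatever the privacy budget.

**Proposition 2.3.** *For any $\varepsilon',\eta>0$ and $C\ge1$, there is an $f$ with values in $[0,1]$ such that the following holds. For every $\varepsilon'$-DP mechanism $M$, there are $x$, $r$ and a $0$-DP mechanism $M'$, unbiased at radius $r$, with*
$$\mathbb P(|M(x)-f(x)|\le Cr)<\eta\,\mathbb P(|M'(x)-f(x)|\le r).$$

## 3 The self-tuning mechanism

### 3.1 Construction and privacy

The normalizer in (2) is stable, but this alone does not allow us to sample a radius privately. We also need its derivative in $\rho$ to be stable, which the next lemma provides.

**Lemma 3.1.** *For bounded sets $A\subset A'\subset\mathbb R^d$, the function $\rho\mapsto N_\rho(A')-N_\rho(A)$ is non-increasing on $(0,\infty)$.*

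*Proof.* Suppose first that $A'=A\cup\{v\}$, and translate so that $v=0$. Rescaling by $\rho$ gives
$$N_\rho(A')-N_\rho(A)=1-\frac{\mathrm{vol}\big(U\cap(\rho^{-1}A+U)\big)}{\mathrm{vol}(U)}.$$
Suppose $z\in U$ and $z-w/\rho\in U$ for some $w\in A$. For $\rho'>\rho$, the point $z-w/\rho'$ lies on the segment between these two points, and hence in $U$. Thus the intersection grows with $\rho$, which proves this case.

In general, add the points of a countable dense subset of $A'$ to $A$ one at a time. The open neighborhoods increase to $(A')^\rho$, so $N_\rho(A')-N_\rho(A)$ is a sum of non-increasing functions. ∎

Taking $A=\emptyset$ shows that $N_\rho(A')$ is non-increasing. Since $\rho^dN_\rho(A')$ is non-decreasing, $N_\rho(A')$ is locally Lipschitz on $(0,\infty)$. It increases to $N_0(A')$ as $\rho\downarrow0$, because small balls around finitely many points are disjoint.

Fix a rate $a>0$ and a confidence parameter $m>0$. Define the *excess cardinality*
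$$\Phi_x(\rho)=\mathbb E\Big[\big(N_\rho(A_{K_a}(x))-\tfrac32\big)_+\Big],\qquad\rho\ge0.$$
The *self-tuning inverse sensitivity mechanism* draws a radius $R$ and then an estimate $T$:
$$\mathbb P(R\le\rho)=\frac1{(1+m\Phi_x(\rho))^2},\qquad T\mid R\ \sim\ M_{R,4a}(x). \tag{M.2}$$

Because $A_k=A_n$ for $k\ge n$, the function $\Phi_x$ is a finite sum. It is non-increasing, locally Lipschitz on $(0,\infty)$, and zero for large $\rho$ by (1). Thus $R$ has a density on $(0,\infty)$ and possibly an atom at $0$. The atom is present exactly when $f$ has finite range, so (M.2) is well defined. The mechanism commutes with translations and dilations of $f$.

**Theorem 1.** *For all $a,m>0$, the pair $(R,T)$ is $8a$-DP.*

*Proof.* For neighbors $x,x'$ we have $A_k(x)\subset A_{k+1}(x')$. Write $g(\rho)$ and $h(\rho)$ for the effective cardinalities of these two sets. Then $g\le h$, and Lemma 3.1 gives $0\le-g'\le-h'$ almost everywhere. Hence, almost everywhere,
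$$-\frac{d}{d\rho}\big(g-\tfrac32\big)_+=-g'\,1\{g>\tfrac32\}\le-h'\,1\{h>\tfrac32\}=-\frac{d}{d\rho}\big(h-\tfrac32\big)_+.$$
Multiplying by $\mathbb P(K_a=k)=e^a\,\mathbb P(K_a=k+1)$ and summing over $k$, we obtain
$$\Phi_x\le e^a\Phi_{x'}\ \text{ everywhere},\qquad|\Phi_x'|\le e^a|\Phi_{x'}'|\ \text{ almost everywhere}.$$
The same bounds hold with $x$ and $x'$ exchanged.

The density of $R$ is $2m|\Phi_x'|(1+m\Phi_x)^{-3}$, so it changes by a factor of at most $e^{4a}$ between neighbors. Its atom changes by a factor of at most $e^{2a}$. Given $R$, the second stage is $4a$-DP, and the two bounds multiply. ∎

The same argument proves the claim in the introduction. By (2), the success probability there is $1/Z(\rho)$, where $Z(\rho)=\mathbb E N_\rho(A_{K_{\varepsilon/2}})$ decreases to $1$. Both $Z$ and $|Z'|$ are $\frac\varepsilon2$-stable, so the density $|Z'|/Z^2$ and any atom at $0$ are $\frac32\varepsilon$-stable. That distribution has a heavy upper tail, which the threshold $\frac32$ in $\Phi_x$ removes.

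### 3.2 Accuracy

The next theorem bounds the error in terms of the modulus and the excess cardinality. We prove it in Appendix B.

**Theorem 2.** *For every dataset $x$, radius $\rho\ge0$ and integer $k\ge0$,*
$$\mathbb P(R>\rho)\le2m\Phi_x(\rho), \tag{3a}$$
$$\mathbb P\big(\|T-f(x)\|>\omega(x;k)+\rho\big)\le2m\Phi_x(\rho)+\Big(\frac12+\frac2m\Big)e^{-a(k+1)}, \tag{3b}$$
$$\mathbb P\big(\|T-f(x)\|>3R\big)\le\frac4m. \tag{3c}$$

By (3c), $B(T,3R)$ is a confidence ball of level $1-4/m$ on every dataset, and increasing $m$ costs no privacy. From here on we take $m=1$ and write $T_a(x)$ for the estimate.

We will twice use the elementary bound
$$\min\Big\{1,\frac{5\beta}{1-\beta}\Big\}\le6\beta,\qquad 0\le\beta<1. \tag{4}$$

**Corollary 3.1.** *The $4\varepsilon$-DP mechanism $T_{\varepsilon/2}$ satisfies, for all $x$ and $\rho>0$,*
$$\mathbb P\big(\|T_{\varepsilon/2}(x)-f(x)\|>3\rho\big)\le6\,\mathbb P\big(\|M_{\rho,\varepsilon}(x)-f(x)\|>\rho\big).$$
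*This also holds for $\rho=0$ if $f$ has finite range.*

*Proof.* Let $\beta$ be the probability on the right, and put $a=\varepsilon/2$. By (2),
$$\theta:=\frac\beta{1-\beta}=\mathbb E[N_\rho(A_{K_a})-1]\ge\Phi_x(\rho).$$
Let $k$ be the largest integer with $\omega(x;k)\le2\rho$. For $j>k$ we have $N_\rho(A_j)\ge2$, so $e^{-a(k+1)}\le\theta$. Thus (3b) is at most $5\theta$; if there is no largest $k$, let $k\to\infty$ instead. Now apply (4). ∎

## 4 Instance optimality

### 4.1 All radii at once

Proposition 2.1 bounds the quantities that appear in Theorem 2. Combining them gives our main result, whose proof is in Appendix C.1.

**Theorem 3.** *Let $f:\mathcal X^n\to\mathbb R^d$ be bounded and let $\varepsilon>0$. For any dataset $x$, any $r\ge0$, and any $\varepsilon$-DP mechanism $M$ unbiased at radius $r$, put $\beta=\mathbb P(\|M(x)-f(x)\|>r)$.*

*(a) The $16\varepsilon$-DP mechanism $T_{2\varepsilon}$ satisfies*
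$$\mathbb P\big(\|T_{2\varepsilon}(x)-f(x)\|>7dr\big)\le6\beta.$$

*(b) If $\beta\le1/6$, the $32\varepsilon$-DP mechanism $T_{4\varepsilon}$ satisfies*
$$\mathbb P\big(\|T_{4\varepsilon}(x)-f(x)\|>7dr\big)\le\beta.$$

The competitor may be chosen with knowledge of $x$ and $r$, while (M.2) depends only on $f$, the norm and $\varepsilon$. Integrating (a) over the level sets of a loss gives a comparison for all losses simultaneously, including bounded and concave ones.

**Corollary 4.1.** *If $M$ is $\varepsilon$-DP and unbiased at every radius, then for every $x$ and every non-decreasing $\ell:\mathbb R_+\to\mathbb R_+$,*
$$\mathbb E\,\ell\Big(\frac{\|T_{2\varepsilon}(x)-f(x)\|}{7d}\Big)\le6\,\mathbb E\,\ell\big(\|M(x)-f(x)\|\big).$$

The same mechanism meets the other benchmark of [3] for convex losses on the line. The local minimax risk is
$$\mathfrak M_\varepsilon(x;\ell)=\sup_{x'}\ \inf_{M\ \varepsilon\text{-DP}}\ \max_{y\in\{x,x'\}}\mathbb E\,\ell(|M(y)-f(y)|),$$
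and [3, §2.2] shows that
$$\mathfrak M_\varepsilon(x;\ell)\ge\frac14\max_{k\le n}e^{-k\varepsilon}\,\ell\big(\omega(x;k)/2\big). \tag{5}$$

**Corollary 4.2.** *Let $d=1$. For every $x$ and every convex $\ell:\mathbb R_+\to\mathbb R_+$ with $\ell(0)=0$,*
$$\mathbb E\,\ell\big(|T_{2\varepsilon}(x)-f(x)|/6\big)\le18\,\mathfrak M_\varepsilon(x;\ell).$$

See Appendix C.2 for the proof.

### 4.2 The optimal privacy factor in the discrete case

At the single radius $r=0$ we can identify the best privacy factor. Let $f$ take values in a finite set $\mathcal T$. Let $u(x)$ be the supremum of $\mathbb P(M(x)=f(x))$ over all $\varepsilon$-DP mechanisms $M$ unbiased at radius $0$.

The mechanism $M_{0,4\varepsilon}$ spends $2\varepsilon$ on its weights and $2\varepsilon$ on its normalizer. The function $u$ is $\varepsilon$-stable and can replace the reciprocal of the normalizer, provided that the leftover mass is also private. Appendix C.3 carries this out.

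**Theorem 4.** *Let $f:\mathcal X^n\to\mathcal T$ and $\varepsilon>0$.*

*(a) There is a $3\varepsilon$-DP mechanism $M$, unbiased at radius $0$, such that for all $x$,*
$$\mathbb P(M(x)\ne f(x))\le3e^\varepsilon(1-u(x)),\qquad\mathbb P(M(x)=f(x))\ge\frac{u(x)}{3e^\varepsilon}.$$

*(b) There is a $(3\varepsilon+\log(1+e^{-2\varepsilon}))$-DP mechanism $M$, unbiased at radius $0$, such that $\mathbb P(M(x)=f(x))\ge u(x)$ for all $x$.*

With Proposition 2.2, part (a) shows that $3$ is exactly the smallest privacy factor at which one mechanism matches all unbiased mechanisms up to constants. If no constant is allowed, as in [3, §3.1], the best factor lies between $3$ and $\min\{4,\,3+e^{-2\varepsilon}/\varepsilon\}$. We leave this gap open.

## 5 Instantiations of the mechanism

For a general $f$, mechanism (M.2) requires the sets $A_k$, which may be hard to compute, just as for (M.1). We give two examples in which its behavior is explicit.

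### 5.1 Median of a dataset

Let $\mathcal X=[0,1]$, let $n=2p-1$, and let $f$ be the median. Then $A_k=[x_{(p-k)},x_{(p+k)}]$, where order statistics outside the sample are $0$ or $1$. Writing $\Delta_k$ for the length of this interval,
$$\Phi_x(\rho)=\tfrac12\,\mathbb E\big[(\Delta_{K_a}/\rho-1)_+\big].$$
This is piecewise linear in $1/\rho$ with $O(n)$ pieces. After sorting, we can therefore sample $R$ by inversion and then sample $T$, both in $O(n)$ arithmetic operations.

Suppose that $2h-1$ entries equal $\frac12$ and the others are split equally between $0$ and $1$. Then $A_k=\{\frac12\}$ for $k<h$ and $A_k=[0,1]$ otherwise. By (3b),
$$\mathbb P\big(|T_a(x)-\tfrac12|>r\big)\le e^{-ah}\big(1/r+\tfrac52\big),$$
so the error is $O(e^{-ah})$ in probability for every $h$. For a fixed radius, on the other hand, (M.1) gives
$$\mathbb P\big(|M_{\rho,\varepsilon}(x)-\tfrac12|\le r\big)\le\min\big\{r/\rho,\ 2\rho e^{\varepsilon h/2}+2r\big\}.$$
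For fixed $\varepsilon$, exponentially small error at $h=p$ thus forces $\rho$ to be exponentially small in $n$. The error is then of constant order for every $h=o(n)$.

### 5.2 Mode of a dataset

Let $f(x)$ be the most frequent entry of $x\in[0,1]^n$, with any rule for ties. Suppose that $x$ contains only two values $t_1,t_2$, and that $t_1$ leads by $g>0$ entries. Then $A_k=\{t_1\}$ for $k<g/2$, and $A_k\subset\{t_1,t_2\}$ for $k<n/3$. Hence $\Phi_x(r)\le\frac12e^{-ag/2}+e^{-an/3}/(2r)$, and (3b) gives
$$\mathbb P\big(|T_a(x)-t_1|>r\big)\le\tfrac72e^{-ag/2}+e^{-an/3}/r.$$
A lead of order $1/a$ already yields error $O(e^{-an/3})$ with probability $0.99$. Yet $\omega(x;k)\ge|t_1-t_2|$ as soon as $k>g/2$. Theorem 2 can therefore be exponentially sharper than a bound in terms of the modulus alone.

## A Proofs of lower bounds (Section 2)

### A.1 Proof of Proposition 2.1

Write $P_y$ for the law of $M(y)$. If $d_{\rm ham}(x,y)\le k$, then group privacy, unbiasedness at $y$, and group privacy again give
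$$P_x(B(f(y),r))\ge e^{-k\varepsilon}P_y(B(f(y),r))\ge e^{-k\varepsilon}P_y(B(f(x),r))\ge e^{-2k\varepsilon}(1-\beta).$$

Let $\nu$ be the restriction of $P_x$ to the complement of $B(f(x),r)$, so that $\nu$ has mass $\beta$. If $t\in F_k^\rho$, then $B(t,r+\rho)$ contains a ball $B(v,r)$ with $v\in F_k$, and this ball is disjoint from $B(f(x),r)$. Taking the least such $k$, we find that for all $t$,
$$\nu(B(t,r+\rho))\ge(1-\beta)\,\mathbb P\big(t\in F^\rho_{K_{2\varepsilon}}\big).$$
Integrating over $t$ yields
$$\beta\,\mathrm{vol}((r+\rho)U)\ge(1-\beta)\,\mathbb E\,\mathrm{vol}\big(F^\rho_{K_{2\varepsilon}}\big),$$
which is the first claim. For $r=0$, let $\rho\downarrow0$ and use monotone convergence.

Finally, suppose $d_{\rm ham}(x,y)\le k$ and $f(y)\in F_k$. The balls of radius $r$ about $f(x)$ and $f(y)$ are disjoint, so unbiasedness gives $P_y(B(f(x),r))\le\frac12$. Group privacy for the complementary event gives $\beta\ge e^{-k\varepsilon}/2$. ∎

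### A.2 Proof of Proposition 2.2

We use the following completion rule. Suppose the weights $w_x(t)$ on a finite set are $\varepsilon$-stable and have total $W(x)\le\frac12$. For neighbors,
$$1-W(x')\le1-e^{-\varepsilon}W(x)\le e^\varepsilon(1-W(x)).$$
Spreading the mass $1-W(x)$ uniformly therefore gives an $\varepsilon$-DP mechanism with the same modes as $w_x$.

Let $x\in\{0,1\}^{2kN}$ consist of $N$ blocks of length $2k$, and let $s_i$ count the ones in block $i$. Put
$$D_i=\Big(s_i-\sum_{j\ne i}s_j\Big)_+,\qquad v_i=D_i-\sum_{j\ne i}D_j.$$
At most one $D_i$ is positive, and neighbors cannot have different positive indices. Thus each $v_i$, and also $\sum_jD_j$, changes by at most $1$ between neighbors. Define $f(x)=i$ if $D_i\ge k$, and $f(x)=0$ if there is no such $i$.

**Part (a).** Take $N=\lfloor e^{3k\varepsilon}\rfloor$. For each $i$ we construct an unbiased mechanism $M_i$. On datasets with $v_i\le k$, complete the weights
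$$w(0)=w(i)=\tfrac18e^{\varepsilon(v_i-k)},\qquad w(j)=\tfrac18e^{\varepsilon(v_j-3k)}\quad(j\ne0,i).$$
At most one $v_j$ is positive, and it is at most $2k$. The total weight is therefore at most $\frac18(3+Ne^{-3k\varepsilon})\le\frac12$.

If $D_j=D>0$ for some $j\ne i$, the largest weight is either $w(0)=w(i)=\frac18e^{-\varepsilon(k+D)}$ or $w(j)=\frac18e^{\varepsilon(D-3k)}$, and $w(j)\ge w(0)$ exactly when $D\ge k$. Otherwise $w(0)=w(i)$ is largest and $f(x)\in\{0,i\}$. In each case $f(x)$ is a mode.

All datasets with $v_i=k$ receive the same law $Q$, which has mode $i$ and $Q(i)\ge\frac18$. On datasets with $v_i=k+l$, where $l\ge0$, use the law
$$e^{-\varepsilon l/8}Q+(1-e^{-\varepsilon l/8})\delta_i.$$
Its mode is $i$. Between consecutive values of $l$, the probability of $i$ is at least $\frac18$ and changes by at most $\varepsilon/8$, while all other probabilities change by the factor $e^{-\varepsilon/8}$. Hence $M_i$ is $\varepsilon$-DP and unbiased.

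Fix $l$ with $e^{-\varepsilon l/8}\le\eta$, and take $k\ge l$. Let $x^i$ have $k+l$ ones, all in block $i$. Then $M_i(x^i)=i=f(x^i)$ with probability at least $1-\eta$. For any $c\varepsilon$-DP mechanism $M$, comparison with the all-zero dataset gives
$$\sum_{i=1}^N\mathbb P(M(x^i)=i)\le e^{c\varepsilon(k+l)}.$$
As $c<3$, some term is at most $\eta$ once $k$ is large.

**Part (b).** Take $N=\lfloor e^{2k\varepsilon}\rfloor$ and complete the weights
$$w(0)=\tfrac18e^{-\varepsilon\sum_jD_j},\qquad w(j)=\tfrac18e^{\varepsilon(v_j-2k)}\quad(j\ge1).$$
Their total is at most $\frac38$, and $w(j)\ge w(0)$ exactly when $D_j\ge k$. The resulting mechanism is unbiased and succeeds with probability at least $\frac18$ on the all-zero dataset. There $M_{0,c\varepsilon}$ succeeds with probability $(1+Ne^{-c\varepsilon k/2})^{-1}$, which tends to $0$ as $k\to\infty$ if $c<4$. ∎

### A.3 Proof of Proposition 2.3

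Let $n=1$, $\mathcal X=\{1,\dots,J\}$, $\delta=1/(4C)$ and $f(j)=\delta^j$. Put $r_j=\delta^{j+1}$, and let $M_j'$ ignore the data and output a uniform element of $\{0,\delta,\dots,\delta^j\}$. These points are more than $2r_j$ apart, and each value of $f$ is within $r_j$ of one of them. So $M_j'$ is unbiased at radius $r_j$, with success probability $1/(j+1)$.

The intervals $I_j=B(\delta^j,Cr_j)=[\frac34\delta^j,\frac54\delta^j]$ are disjoint, and all datasets are neighbors. Hence $\sum_j\mathbb P(M(j)\in I_j)\le e^{\varepsilon'}$. Choose $J$ with $\eta\sum_{j\le J}1/(j+1)>e^{\varepsilon'}$. Then $\mathbb P(M(j)\in I_j)<\eta/(j+1)$ for some $j$. ∎

## B Proof of Theorem 2 (Section 3)

Inequality (3a) follows from $1-(1+z)^{-2}\le2z$.

For the other two bounds, let $H$ be the distribution function of $R$. Since $\mathbb P(H(R)\le q)\le q$ for all $q\in[0,1]$, we have $\mathbb P(\Phi_x(R)>z)\le(1+mz)^{-2}$. Integrating over $z\ge0$,
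$$\mathbb E\,\Phi_x(R)\le1/m. \tag{6}$$
The denominator in (2) is at least $1$, so for measurable $S$,
$$\mathbb P(T\in S\mid R)\le\sum_{j\ge0}\mathbb P(K_{2a}=j)\,\mu_R(A_j^R\cap S),\qquad \mathbb P(K_{2a}=j)\le2e^{-aj}\,\mathbb P(K_a=j). \tag{7}$$

To prove (3b), let $S$ be the complement of $A_k^R$. The terms with $j\le k$ vanish. For $j>k$,
$$\mu_R(A_j^R\cap S)\le N_R(A_j)-1\le\tfrac12+\big(N_R(A_j)-\tfrac32\big)_+.$$
Therefore
$$\mathbb P(T\notin A_k^R\mid R)\le\tfrac12e^{-2a(k+1)}+2e^{-a(k+1)}\Phi_x(R).$$
If $R\le\rho$ and $T\in A_k^R$, then $\|T-f(x)\|\le\omega(x;k)+\rho$. A union bound with (3a) and (6) proves (3b).

To prove (3c), let $S$ be the complement of $B(f(x),3R)$. The $j$th term in (7) vanishes unless $A_j$ has a point more than $2R$ from $f(x)$. In that case $N_R(A_j)\ge2$, and
$$\mu_R(A_j^R\cap S)\le N_R(A_j)-1\le2\big(N_R(A_j)-\tfrac32\big).$$
Hence $\mathbb P(T\in S\mid R)\le4\Phi_x(R)$, and (6) finishes the proof. ∎

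## C Proofs of instance optimality (Section 4)

### C.1 Proof of Theorem 3

We may assume $\beta<1$. Put $\theta=\beta/(1-\beta)$ and $\rho=5dr$, and let $F_k$ be as in Proposition 2.1.

By (1), the set $A_k\cap B(f(x),2r)$ has effective cardinality at most $e^{2/5}<\frac32$ at radius $\rho$; when $r=0$ it is a single point. Subadditivity gives $(N_\rho(A_k)-\frac32)_+\le N_\rho(F_k)$. For $r>0$ we have $(1+r/\rho)^d\le e^{1/5}<\frac54$, so in either case Proposition 2.1 yields
$$\Phi_x(\rho)\le\mathbb E\,N_\rho(F_{K_a}),\qquad\mathbb E\,N_\rho(F_{K_{2\varepsilon}})\le\tfrac54\theta. \tag{8}$$

Let $k_0\ge1$ be the least $k$ with $F_k\ne\emptyset$, or $\infty$ if there is none. Proposition 2.1 gives
$$e^{-2\varepsilon k_0}\le4\beta^2\le\theta.$$
We have $\omega(x;k)\le2r$ for $k<k_0$, and $2r+\rho\le7dr$. Applying (3b) with $k=k_0-1$, or letting $k\to\infty$ if $k_0=\infty$, we obtain
$$\mathbb P\big(\|T_a(x)-f(x)\|>7dr\big)\le2\Phi_x(\rho)+\tfrac52e^{-ak_0}. \tag{9}$$

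For $a=2\varepsilon$, the right side of (9) is at most $\frac52\theta+\frac52\theta=5\theta$. Now (4) proves part (a).

For $a=4\varepsilon$ and $j\ge k_0$,
$$\mathbb P(K_{4\varepsilon}=j)\le2e^{-2\varepsilon j}\,\mathbb P(K_{2\varepsilon}=j)\le8\beta^2\,\mathbb P(K_{2\varepsilon}=j).$$
Since $F_j$ is empty for $j<k_0$, (8) gives $\Phi_x(\rho)\le10\beta^2\theta$. Also $e^{-ak_0}\le4\beta^2\theta$. The right side of (9) is thus at most $30\beta^3/(1-\beta)$, which is at most $\beta$ when $\beta\le\frac16$. This proves part (b). ∎

### C.2 Proof of Corollary 4.2

We may assume that $f$ is not constant and $\ell\not\equiv0$. The loss $\ell$ is continuous and non-decreasing. Put
$$\Lambda=\max_{k\ge0}e^{-k\varepsilon}\ell(\omega(x;k)/2),\qquad z_j=\max\{z\ge0:\ell(z/2)\le\Lambda e^{j\varepsilon}\}.$$
By (5), $\Lambda\le4\mathfrak M_\varepsilon(x;\ell)$. Convexity gives $\ell(\lambda z)\le\lambda\ell(z)$ for $0\le\lambda\le1$, so
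$$\omega(x;k)\le z_j\,e^{(k-j)_+\varepsilon}\quad\text{for all integers }j,k\ge0.$$
In particular, $z_j>0$.

Take $a=2\varepsilon$, so that $\mathbb E e^{\varepsilon K_a}=1+e^{-\varepsilon}$. By (1) and the memoryless property of $K_a$,
$$\Phi_x(2z_j)\le\tfrac12\,\mathbb E\big[e^{(K_a-j)_+\varepsilon}-1\big]=\tfrac12e^{-(2j+1)\varepsilon}.$$
Let $Y=\ell(|T_a(x)-f(x)|/6)$. Inequality (3b) with $k=j$ and $\rho=2z_j$ gives
$$\mathbb P(Y>\Lambda e^{j\varepsilon})\le\mathbb P\big(|T_a(x)-f(x)|>3z_j\big)\le\tfrac72e^{-(2j+1)\varepsilon}.$$
If $\Lambda=0$, letting $j\to\infty$ shows that $Y=0$ almost surely. Otherwise,
$$\mathbb EY\le\Lambda+\tfrac72\Lambda\sum_{j\ge0}\big(e^{(j+1)\varepsilon}-e^{j\varepsilon}\big)e^{-(2j+1)\varepsilon}=\tfrac92\Lambda\le18\,\mathfrak M_\varepsilon(x;\ell).\qquad∎$$

### C.3 Proof of Theorem 4

Define the continuous increasing map
$$\tau(q)=\max\{e^{-\varepsilon}q,\ 1-e^\varepsilon(1-q)\},\qquad q\in[0,1].$$
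A function $g:\mathcal X^n\to[0,1]$ satisfies $g(x')\ge\tau(g(x))$ for all neighbors exactly when both $g$ and $1-g$ are $\varepsilon$-stable. For an unbiased $\varepsilon$-DP mechanism $M$ and neighbors $x,x'$,
$$\mathbb P(M(x')=f(x'))\ge\mathbb P(M(x')=f(x))\ge\tau\big(\mathbb P(M(x)=f(x))\big).$$
Taking suprema gives $u(x')\ge\tau(u(x))$. The uniform mechanism shows that $u>0$.

Next, put
$$S(x)=\sum_{t\ne f(x)}e^{-2\varepsilon\,\mathrm{len}(x;t)}=\min_{t_0\in\mathcal T}\sum_{t\ne t_0}e^{-2\varepsilon\,\mathrm{len}(x;t)}.$$
The second expression shows that $S$ is $2\varepsilon$-stable. Proposition 2.1 with $r=0$ gives $S\le(1-u)/u$.

**Part (a).** Let $j=\lceil\varepsilon^{-1}\log3\rceil$, let $\phi=\tau^j(u)$ be the $j$-fold iterate, and let $\psi=1-\phi$. The map $\tau^j$ is increasing and commutes with $\tau$, so $\phi$ and $\psi$ are $\varepsilon$-stable. Each application of $\tau$ multiplies the odds $(1-q)/q$ by at least $e^\varepsilon$. Hence $G=\phi S$ satisfies $G\le\psi/3$. Define
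$$\mathbb P(M(x)=t)=\phi(x)\,e^{-2\varepsilon\,\mathrm{len}(x;t)}+\frac{\psi(x)-G(x)}{|\mathcal T|}.$$
These probabilities sum to one and are largest at $t=f(x)$.

The first term is $3\varepsilon$-stable, and so is $G$. For the second term,
$$\psi(x')-G(x')\le e^\varepsilon\psi(x)-e^{-3\varepsilon}G(x)\le e^{3\varepsilon}\big(\psi(x)-G(x)\big).$$
The last inequality is equivalent to $(1-e^{-6\varepsilon})G\le(1-e^{-2\varepsilon})\psi$, which follows from $G\le\psi/3$ and $1-e^{-6\varepsilon}\le3(1-e^{-2\varepsilon})$. So $M$ is $3\varepsilon$-DP.

The mechanism succeeds with probability at least $\phi\ge e^{-j\varepsilon}u$ and fails with probability at most $\psi\le e^{j\varepsilon}(1-u)$. Since $e^{j\varepsilon}\le3e^\varepsilon$, part (a) follows.

**Part (b).** Let $b=\log(1+e^{2\varepsilon})$. Give each $t$ the weight $u(x)e^{-b\,\mathrm{len}(x;t)}$, which is $(\varepsilon+b)$-stable, and spread the remaining mass $L(x)$ uniformly.

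Because $\mathrm{len}(x;t)\ge1$ for $t\ne f(x)$, these values of $t$ have total weight at most $e^{2\varepsilon-b}uS\le e^{2\varepsilon-b}(1-u)$. As $1-e^{2\varepsilon-b}=e^{-b}$, we obtain
$$e^{-b}(1-u)\le L\le1-u.$$
Since $1-u$ is $\varepsilon$-stable, $L$ is $(\varepsilon+b)$-stable. The mechanism is therefore $(\varepsilon+b)$-DP, where $\varepsilon+b=3\varepsilon+\log(1+e^{-2\varepsilon})$. It has mode $f(x)$ and succeeds with probability at least $u(x)$. ∎
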